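\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\oo}{\mathfrak{o}}
\newcommand{\Om}{\bm{\Omega}}
\allowdisplaybreaks

\begin{document}
\title{Near-Isometry on the Rank-1 Manifold: An $n/\epsilon^2$ Barrier for Reweighted Magnitude Measurements and Two Ways Past It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many measurements are needed for the near-isometry behind weighted Riemannian gradient descent in complex phase retrieval. Cai, Li and Li obtain distortion $\epsilon$ on the tangent spaces of the rank-$1$ manifold from $n/\epsilon^2$ truncated Gaussian magnitude measurements, up to logarithms of $1/\epsilon$. We show that order $\min\{n/\epsilon^2,n^2\}$ magnitude measurements are necessary, for every choice of measurement vectors and every signal-dependent rule that assigns one real weight to each measurement. The same order is necessary for arbitrary Hermitian measurements whose weights do not depend on the signal. Our main result is that the barrier fails when both freedoms are used together. We construct $O(n/\epsilon^{1.91})$ Hermitian measurements of rank $O(1/\epsilon)$, with one signal-dependent and possibly negative weight each, that have distortion at most $\epsilon$ at every point of the manifold. We also show that $O(n\epsilon^{-1}\log(1/\epsilon))$ magnitude measurements suffice if positive semidefinite weights may couple groups of $O(\epsilon^{-1}\log(1/\epsilon))$ measurements. In both constructions the local contraction factor of the descent iteration is at most $\epsilon$.
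\end{abstract}

\section{Introduction}
Generalized phase retrieval \cite{WX} asks for a signal $\bm{x}\in\C^n$ given the quadratic equations
\begin{equation}\label{eq:pr}
y_k=\bm{x}^*\bm{A}_k\bm{x}=\langle\bm{A}_k,\bm{X}\rangle,\qquad \bm{X}=\bm{x}\bm{x}^*,\quad k=1,\ldots,m,
\end{equation}
where the $\bm{A}_k$ are known Hermitian matrices. The classical case is that of \emph{magnitude measurements}, $\bm{A}_k=\bm{a}_k\bm{a}_k^*$. Many solvers run gradient descent on a least-squares loss, either in $\C^n$ \cite{CLS} or on the manifold $\mathcal{M}_1$ of Hermitian rank-$1$ matrices \cite{CW}. To work with $m=O(n)$, they usually truncate or reweight the equations according to the current iterate \cite{CC,CW,WGSC}.

Cai, Li and Li \cite{CLL} trace the speed of these methods to the conditioning of the measurement operator on the tangent spaces of $\mathcal{M}_1$. They introduce the metric
\[
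\|\bm{W}\|_{\oo}^2=\|\bm{W}\|_F^2+\tr(\bm{W})^2
\]
and show that truncated Gaussian magnitude measurements are nearly isometric for it near $\bm{X}$. By \cite[Proposition 5.1]{CLL}, distortion $\epsilon$ costs $n/\epsilon^2$ measurements, up to powers of $\log(1/\epsilon)$.

The count $n/\epsilon^2$ occurs in related settings. Gaussian matrices $\bm{A}_k$ attain it without weights \cite{CP}. For magnitude measurements with the particular weights $|\bm{a}_k^*\bm{x}|^{-2}$, the question becomes that of Fisher symmetry in quantum estimation \cite{ZH}. There Xiao, Yang and Zhu \cite{XYZ} recently obtained near-isometry at all states from a number of bases independent of $n$, and showed that order $\epsilon^{-2}$ bases are needed in their model. These results fix the weighting rule in advance. This leaves the following question.

\begin{center}
\emph{If both the measurements and their weights may be designed, is $n/\epsilon^2$ the limit?}
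\end{center}

With one weight per measurement, the answer is yes for magnitude measurements and no for general ones. The main contributions are as follows.
\begin{itemize}
\item \emph{Lower bounds.} For any $m$ magnitude measurements with $n\le m\le n^2/8$, and for at least half of all signals, every choice of one real weight per measurement has distortion at least $\frac16\sqrt{n/m}$. Thus no other vectors or truncation rule can improve the count in \cite{CLL} by more than logarithms in this range. Arbitrary Hermitian measurements with signal-independent weights also need order $\min\{n/\epsilon^2,n^2\}$ measurements to cover all signals.
\item \emph{Fewer than $n/\epsilon^2$ measurements.} There are $O(n/\epsilon^{1.91})$ Hermitian measurements of rank $O(1/\epsilon)$ that, with one signed, signal-dependent weight each, have distortion at most $\epsilon$ on all of $\mathcal{M}_1$. We know of no earlier construction with $o(n/\epsilon^2)$ linear measurements and one weight per measurement.
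\item \emph{Grouped weights.} If weights may couple groups of $g$ magnitude measurements, the best distortion is $\sqrt{n/(mg)}$ up to a factor $O(\log(m/n))$. This holds for $g$ above an absolute constant and $2gn\le m\le n^2/(8g)$.
\end{itemize}

The saving in the exponent comes from Hrube\v{s}'s sum-of-squares identities \cite{Hr} and from fast rectangular matrix multiplication \cite{VXXZ}. We turn these into an exact weighted identity in a small dimension and then lift it to $\C^n$ by random blocks. The proof also uses reference coordinates, as in polarization \cite{ABFM}, and polynomial interpolation against erasures, as in coded computing \cite{Yu}. The lower bounds adapt two standard tools: duality for Kolmogorov widths of Schatten classes (see \cite{PS}) and the trace--rank inequality used by Alon \cite{Al}.

The paper is organized as follows. Section~\ref{sec2} defines distortion and relates it to convergence speed. Section~\ref{sec3} states the results. Section~\ref{sec4} contains the supporting lemmas, and Section~\ref{sec5} proves the theorems. Section~\ref{sec6} lists open questions.

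Throughout, $n\ge2$, $\imath$ is the imaginary unit, and $\mathbb{H}^{n\times n}$ is the space of Hermitian matrices with $\langle\bm{A},\bm{B}\rangle=\tr(\bm{A}\bm{B})$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. We put $\hat{\bm{u}}=\bm{u}/\|\bm{u}\|$ and $\hat{\bm{0}}=\bm{0}$. The letter $C$ denotes absolute constants that may change from line to line.

\section{Reweighted Riemannian Gradient Descent}\label{sec2}
\subsection{Distortion}
Let $\mathcal{A}(\bm{W})=(\langle\bm{A}_k,\bm{W}\rangle)_{k\le m}$. For $\bm{Z}=\beta\bm{z}\bm{z}^*\in\mathcal{M}_1$ with $\|\bm{z}\|=1$, the tangent space $\mathbb{T}_{\bm{Z}}$ consists of the matrices $\bm{W}_{\bm{h}}=\bm{z}\bm{h}^*+\bm{h}\bm{z}^*$, and
\begin{equation}\label{eq:metric}
\|\bm{W}_{\bm{h}}\|_{\oo}^2=2\|\bm{h}\|^2+2|\bm{z}^*\bm{h}|^2+4\re\big[(\bm{z}^*\bm{h})^2\big].
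\end{equation}
Every tangent vector arises from some $\bm{h}=a\bm{z}+\bm{h}_0$ with $a\in\R$ and $\bm{z}^*\bm{h}_0=0$. For such $\bm{h}$, the value of \eqref{eq:metric} is $8a^2+2\|\bm{h}_0\|^2$.

\begin{definition}
A weight is a real symmetric $m\times m$ matrix $\Om$. Its distortion at $\bm{Z}$ is
\[
\delta(\bm{Z},\Om)=\max_{\bm{0}\ne\bm{W}\in\mathbb{T}_{\bm{Z}}}\left|\frac{\mathcal{A}(\bm{W})^{\top}\Om\,\mathcal{A}(\bm{W})}{\|\bm{W}\|_{\oo}^2}-1\right|.
\]
\end{definition}

Truncation, reweighting and step sizes all correspond to \emph{diagonal} weights. In \cite{CLL}, the diagonal entries are $0$ or the step size divided by $m$. Some restriction on $\Om$ is needed, because an unrestricted weight achieves distortion zero whenever $\mathcal{A}$ is injective on $\mathbb{T}_{\bm{Z}}$. That choice is the Gauss--Newton method.

\subsection{Convergence Speed}
Let $\mathcal{T}_{\bm{Z}}:\mathbb{H}^{n\times n}\to\mathbb{T}_{\bm{Z}}$ be defined by $\langle\mathcal{T}_{\bm{Z}}\bm{B},\bm{W}\rangle_{\oo}=\langle\bm{B},\bm{W}\rangle$ for all $\bm{W}\in\mathbb{T}_{\bm{Z}}$, and let $\mathcal{H}_1$ be the best rank-$1$ approximation. With a weight function $\Om(\bm{Z})$, the iteration of \cite{CLL} takes the form
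\begin{equation}\label{eq:rgd}
\bm{Z}^+=\mathcal{H}_1\Big(\bm{Z}+\mathcal{T}_{\bm{Z}}\mathcal{A}^*\Om(\bm{Z})\big(\bm{y}-\mathcal{A}(\bm{Z})\big)\Big).
\end{equation}

\begin{lemma}\label{lem:rate}
If $\Om(\cdot)$ is continuous at $\bm{X}$, then the local contraction factor of \eqref{eq:rgd} is
\[
\limsup_{\mathcal{M}_1\ni\bm{Z}\to\bm{X}}\frac{\|\bm{Z}^+-\bm{X}\|_{\oo}}{\|\bm{Z}-\bm{X}\|_{\oo}}=\delta(\bm{X},\Om(\bm{X})).
\]
\end{lemma}
\begin{proof}
Put $\mathcal{N}_{\bm{Z}}=\mathcal{T}_{\bm{Z}}\mathcal{A}^*\Om(\bm{Z})\mathcal{A}$, and let $\bm{\Delta}$ be the orthogonal projection of $\bm{Z}-\bm{X}$ onto $\mathbb{T}_{\bm{X}}$. Since $\mathcal{M}_1$ is smooth, $\bm{Z}-\bm{X}=\bm{\Delta}+O(\|\bm{\Delta}\|^2)$. Also $\mathcal{H}_1(\bm{Z}+\bm{W})=\bm{Z}+\bm{W}+O(\|\bm{W}\|^2)$ for $\bm{W}\in\mathbb{T}_{\bm{Z}}$, uniformly near $\bm{X}$. Hence
\[
\bm{Z}^+-\bm{X}=(\mathcal{I}-\mathcal{N}_{\bm{X}})\bm{\Delta}+o(\|\bm{\Delta}\|).
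\]
On $\mathbb{T}_{\bm{X}}$, the operator $\mathcal{N}_{\bm{X}}$ is self-adjoint for $\oo$, with quadratic form $\mathcal{A}(\bm{W})^{\top}\Om(\bm{X})\mathcal{A}(\bm{W})$. So $\mathcal{I}-\mathcal{N}_{\bm{X}}$ has norm $\delta(\bm{X},\Om(\bm{X}))$ there. Finally, $\bm{\Delta}$ can approach $\bm{0}$ along any tangent direction.
\end{proof}

\section{Main Results}\label{sec3}
\subsection{Lower Bounds}
Partition the measurements into groups, and let $r_j$ be the dimension of the sum of the ranges of the $\bm{A}_k$ in group $j$. A weight is \emph{grouped} if it is block diagonal for this partition. Diagonal weights correspond to groups of size one.

\begin{thm}[Signal-Dependent Weights]\label{thm:lower}
Suppose $\sum_jr_j^2\le d$, where $n\le d\le n^2/8$. For a set of unit vectors $\bm{z}$ of uniform measure at least $1/2$, every grouped weight $\Om$ satisfies
\[
\delta(\bm{z}\bm{z}^*,\Om)\ge\frac16\sqrt{\frac nd}.
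\]
\end{thm}

For magnitude measurements we may take $d=m$ with diagonal weights, and $d=mg$ with groups of size at most $g$. The weights may be negative and may depend on the signal and on all the data. The bound therefore applies to the truncated operator of \cite{CLL}, whatever the truncation parameters. For matrices of rank at most $r$ with diagonal weights we may take $d=mr^2$, so bounded rank gains only a constant factor.

\begin{thm}[Fixed Weights]\label{thm:fixed}
Let $\bm{A}_1,\ldots,\bm{A}_m$ be arbitrary Hermitian matrices and $0<\epsilon\le1/2$. If a single weight $\Om$ satisfies $\delta(\bm{Z},\Om)\le\epsilon$ for all $\bm{Z}\in\mathcal{M}_1$, then $m\ge\frac1{64}\min\{n/\epsilon^2,n^2\}$.
\end{thm}

\subsection{Constructions}
The next theorem is the main result. It shows that growing rank and signal-dependent weights together pass the barrier.

\begin{thm}[Diagonal Weights]\label{thm:main}
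For every $n\ge2$ and $0<\epsilon\le1/2$ there are
\[
m\le C\,n\,\epsilon^{-1.91}
\]
Hermitian matrices of rank at most $C/\epsilon$, and a continuous diagonal weight function $\Om(\cdot)$ on $\mathcal{M}_1$ with real entries of either sign, such that $\delta(\bm{Z},\Om(\bm{Z}))\le\epsilon$ for all $\bm{Z}\in\mathcal{M}_1$.
\end{thm}

\begin{thm}[Grouped Weights]\label{thm:group}
There is an absolute constant $g_0$ with the following property. For $g\ge g_0$ and $m\ge2gn$ there are at most $m$ magnitude measurements, in groups of size at most $g$, and a continuous positive semidefinite grouped weight function such that
\[
\delta(\bm{Z},\Om(\bm{Z}))\le C\sqrt{\frac{n}{mg}}\,\log\frac mn\qquad\text{for all }\bm{Z}\in\mathcal{M}_1.
\]
\end{thm}

Theorem~\ref{thm:group} matches Theorem~\ref{thm:lower} up to the logarithm when $mg\le n^2/8$. Taking $m=2gn$ gives distortion $\epsilon$ from $O(n\epsilon^{-1}\log(1/\epsilon))$ magnitude measurements. In both theorems the weights depend only on the iterate. By Lemma~\ref{lem:rate}, the distortion bounds are also bounds on the local contraction factor of \eqref{eq:rgd} at every nonzero signal.

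\begin{rem}
The measurements in these two theorems are designed, not i.i.d.\ Gaussian. The constant in Theorem~\ref{thm:main} inherits those of fast matrix multiplication. We do not bound the size of the weights or the radius of the region of contraction.
\end{rem}

\section{Supporting Lemmas}\label{sec4}
Both constructions map $\C^n$ into many copies of a small space $\C^s$, $s\ge2$. In each copy they realize exactly the quadratic form
\begin{equation}\label{eq:phi}
\phi_{\bm{u}}(\bm{v})=c_s\big(\|\bm{v}\|^2-|\hat{\bm{u}}^*\bm{v}|^2\big)+8\big(\re\hat{\bm{u}}^*\bm{v}\big)^2,\qquad c_s=\frac{2s-4}{s-1}.
\end{equation}
We have $0\le\phi_{\bm{u}}(\bm{v})\le10\|\bm{v}\|^2$. The form is unchanged by $\bm{v}\mapsto\bm{v}+\imath\tau\bm{u}$ for $\tau\in\R$. For $\bm{u}\ne\bm{0}$ it therefore depends only on the tangent vector $\bm{u}\bm{v}^*+\bm{v}\bm{u}^*$. Section~\ref{sec4.1} realizes $\phi_{\bm{u}}$ with $o(s^2)$ measurements, and Section~\ref{sec4.2} constructs the maps.

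\subsection{An Exact Weighted Identity}\label{sec4.1}
Write $[\bm{X},\bm{Y}]=\tr(\bm{X}^{\top}\bm{Y})$ for the bilinear pairing of complex matrices. We use two known results.
\begin{itemize}
\item[(F1)] (Hrube\v{s} \cite{Hr}.) For every $b$ there are $\sigma=O(b^{1.62})$ matrices $\bm{B}_k\in\C^{b\times b}$ such that $(\bm{x}^{\top}\bm{x})(\bm{y}^{\top}\bm{y})=\sum_{k\le\sigma}(\bm{x}^{\top}\bm{B}_k\bm{y})^2$ for all $\bm{x},\bm{y}\in\C^b$.
\item[(F2)] (Vassilevska Williams, Xu, Xu and Zhou \cite[Table 1]{VXXZ}.) The rectangular matrix multiplication exponent satisfies $\omega(1,0.4,1)\le2.009541$. Thus, for $b=\lceil p^{0.4}\rceil$, the trilinear form $[\bm{N},\bm{X}\bm{Y}^{\top}]$ in $\bm{N}\in\C^{p\times p}$ and $\bm{X},\bm{Y}\in\C^{p\times b}$ is a sum of $\varrho=O(p^{2.0096})$ products of three linear forms, one in each argument.
\end{itemize}
For a complex $s\times s$ matrix $\bm{C}$ and a given $\bm{u}$, put
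\[
\ell_{\bm{C}}(\bm{v})=\tr\big(\bm{C}(\bm{u}\bm{v}^*+\bm{v}\bm{u}^*)\big)=\bm{u}^*\bm{C}\bm{v}+\bm{v}^*\bm{C}\bm{u}.
\]
Complex linear forms on $\C^s$ are written as row vectors $\alpha,\beta,\ldots$.

\begin{lemma}\label{lem:products}
There are $M=O(s^{1.899})$ quadruples $(\alpha_l,\beta_l,\gamma_l,\bm{C}_l)$, independent of $\bm{u}$, such that for all $\bm{u}\ne\bm{0}$ and all $\bm{v}$,
\begin{equation}\label{eq:products}
\phi_{\bm{u}}(\bm{v})=\frac{4-c_s}{2\|\bm{u}\|^2}\,\ell_{\bm{I}}(\bm{v})^2+\re\sum_{l=1}^M w_l(\bm{u})\,(\alpha_l\bm{v})\big(\beta_l\bm{v}+\overline{\gamma_l\bm{v}}+\ell_{\bm{C}_l}(\bm{v})\big),
\end{equation}
with continuous complex coefficients $w_l(\bm{u})$.
\end{lemma}
\begin{proof}
Since $\ell_{\bm{I}}(\bm{v})=2\re\bm{u}^*\bm{v}$, we have $|\bm{u}^*\bm{v}|^2=\frac12\ell_{\bm{I}}(\bm{v})^2-\re[(\bm{u}^*\bm{v})^2]$. Hence
\[
\phi_{\bm{u}}(\bm{v})=\frac{4-c_s}{2\|\bm{u}\|^2}\,\ell_{\bm{I}}(\bm{v})^2+c_s\|\bm{v}\|^2+\frac{c_s}{\|\bm{u}\|^2}\re\big[(\bm{u}^*\bm{v})^2\big].
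\]
The term $\|\bm{v}\|^2$ takes $s$ products. It remains to treat $(\bm{u}^*\bm{v})^2$.

Let $p=\lceil s^{1/1.4}\rceil$ and $b=\lceil p^{0.4}\rceil$. Pad $\bm{u},\bm{v}$ with zeros and arrange them as $p\times b$ matrices $\bm{U},\bm{V}$, so that $\bm{u}^*\bm{v}=[\overline{\bm{U}},\bm{V}]$. Polarizing (F1) in both variables gives
\[
2(\bm{x}^{\top}\bm{x}')(\bm{y}^{\top}\bm{y}')=\sum_k\Big((\bm{x}^{\top}\bm{B}_k\bm{y})(\bm{x}'^{\top}\bm{B}_k\bm{y}')+(\bm{x}^{\top}\bm{B}_k\bm{y}')(\bm{x}'^{\top}\bm{B}_k\bm{y})\Big).
\]
Take $\bm{x},\bm{x}'$ to be the $i$-th rows of $\overline{\bm{U}},\bm{V}$, take $\bm{y},\bm{y}'$ to be their $j$-th rows, and sum over $i,j$. With $\bm{L}_k=\overline{\bm{U}}\bm{B}_k\bm{V}^{\top}+\overline{\bm{V}}\bm{B}_k\bm{U}^{\top}$, the result is
\begin{equation}\label{eq:three}
\begin{split}
2(\bm{u}^*\bm{v})^2={}&\sum_k[\overline{\bm{U}}\bm{B}_k\bm{U}^*,\bm{V}\bm{B}_k\bm{V}^{\top}]+\sum_k[\bm{L}_k,\bm{V}\bm{B}_k\bm{U}^*]\\
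&-\sum_k[\overline{\bm{V}}\bm{B}_k\bm{U}^{\top},\bm{V}\bm{B}_k\bm{U}^*].
\end{split}
\end{equation}
We count the products in each sum. Their coefficients will be polynomials in $\bm{u}$ and $\overline{\bm{u}}$.
\begin{itemize}
\item In the first sum, apply (F2) with $\bm{X}=\bm{V}\bm{B}_k$ and $\bm{Y}=\bm{V}$. This gives $\sigma\varrho$ fixed products $(\alpha\bm{v})(\beta\bm{v})$.
\item Each entry of $\bm{L}_k$ equals $\ell_{\bm{C}}(\bm{v})$ for a fixed $\bm{C}$, and so does each fixed linear form in $\bm{L}_k$. In the second sum, (F2) with $\bm{N}=\bm{L}_k$, $\bm{X}=\bm{V}\bm{B}_k$ and $\bm{Y}=\overline{\bm{U}}$ therefore gives $\sigma\varrho$ products $(\alpha\bm{v})\ell_{\bm{C}}(\bm{v})$ with fixed $\alpha$ and $\bm{C}$.
\item The third sum involves only the $pb^2$ products $V_{ij}\overline{V_{ij'}}$ of entries in a common row.
\end{itemize}
The total is $s+2\sigma\varrho+pb^2=O(p^{0.648+2.0096})=O(s^{1.899})$.
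\end{proof}

The linear forms in \eqref{eq:products} are not measurements of $\bm{u}\bm{v}^*+\bm{v}\bm{u}^*$. The next lemma obtains them from $H$ reference coordinates. The cost of the references is added to $M$, not multiplied by it.

\begin{lemma}\label{lem:exact}
Let $1\le H\le s$. There are $O(s^{1.899}+Hs)$ matrices $\bm{D}_l\in\mathbb{H}^{s\times s}$ such that, whenever $(u_1,\ldots,u_H)\ne\bm{0}$,
\[
\phi_{\bm{u}}(\bm{v})=\sum_l\omega_l(\bm{u})\,\langle\bm{D}_l,\bm{u}\bm{v}^*+\bm{v}\bm{u}^*\rangle^2\qquad\text{for all }\bm{v}\in\C^s,
\]
with real $\omega_l(\bm{u})$. Near each such $\bm{u}$ the coefficients can be chosen continuous.
\end{lemma}
\begin{proof}
Call a list of at most four complex matrices a \emph{packet}. If $\bm{C}=\bm{A}+\imath\bm{A}'$ with $\bm{A},\bm{A}'$ Hermitian, then the real and imaginary parts of $\ell_{\bm{C}}$ are the measurements by $\bm{A}$ and $\bm{A}'$. A packet thus gives at most eight Hermitian matrices. These and their pairwise sums form at most $36$ measurements, whose squares span all real quadratic forms in the real and imaginary parts of the packet's $\ell_{\bm{C}}$. It suffices to express $\phi_{\bm{u}}$ using $O(M+Hs)$ fixed packets. Define
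\[
\mathcal{V}=\{\bm{v}:v_1=\cdots=v_H=0\},\qquad\lambda_t\bm{v}=\sum_{i\le H}t^{i-1}v_i,\qquad\mu_t\bm{v}=\sum_{i\le s}t^{i-1}v_i.
\]
The numbers $\lambda_t\bm{u}$ and $\mu_t\bm{u}$ vanish for at most $H-1$ and $s-1$ values of $t$, respectively.

\emph{Step 1: matching on $\mathcal{V}$.} Let $\alpha(t),\beta(t),\gamma(t),\bm{C}(t)$ be the polynomials of degree less than $M$ that take the values $\alpha_l,\beta_l,\gamma_l,\bm{C}_l$ at $t=l$. Take the packet $\{\bm{I}\}$ and the packets
\[
\{\lambda_t^*\alpha(t),\ \lambda_t^*\beta(t),\ \lambda_t^*\gamma(t),\ \bm{C}(t)\},\qquad t=1,\ldots,2M+H.
\]
Choose $2M-1$ of these nodes $t$ with $\lambda_t\bm{u}\ne0$. For real $t$, the product
\[
(\alpha(t)\bm{v})\big(\beta(t)\bm{v}+\overline{\gamma(t)\bm{v}}+\ell_{\bm{C}(t)}(\bm{v})\big)
\]
is a polynomial in $t$ of degree at most $2M-2$. By interpolation, each product in \eqref{eq:products} is a combination of its values at the chosen nodes, with coefficients independent of $\bm{v}$. For $\bm{v}\in\mathcal{V}$ and any row vector $\alpha$ we have
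\[
\ell_{\lambda_t^*\alpha}(\bm{v})=\overline{\lambda_t\bm{u}}\;\alpha\bm{v}.
\]
So on $\mathcal{V}$ the product at a chosen node is a quadratic expression in that node's packet. We obtain a weighted sum $Q$ of squared measurements with $Q=\phi_{\bm{u}}$ on $\mathcal{V}$.

\emph{Step 2: the remainder.} The real quadratic form $E=\phi_{\bm{u}}-Q$ vanishes on $\mathcal{V}$ and is invariant under $\bm{v}\mapsto\bm{v}+\imath\tau\bm{u}$. Choose distinct $\nu_1,\ldots,\nu_H$ from $\lambda_1,\ldots,\lambda_{2H}$ and distinct $\nu_{H+1},\ldots,\nu_s$ from $\mu_1,\ldots,\mu_{2s}$, all nonzero at $\bm{u}$. Their matrix is block triangular, and its diagonal blocks are Vandermonde matrices up to nonzero row factors. So they form a basis. Introduce real coordinates by
\[
\frac{\nu_a\bm{v}}{\nu_a\bm{u}}=\rho_a+\imath\theta_a,
\]
and write $E=\sum_{a,b}(E^1_{ab}\rho_a\rho_b+E^2_{ab}\rho_a\theta_b+E^3_{ab}\theta_a\theta_b)$ with $E^1,E^3$ symmetric.

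The space $\mathcal{V}$ is given by $\rho_a=\theta_a=0$ for $a\le H$. Hence all coefficients with $a,b>H$ vanish. The invariance adds a common constant to the $\theta_a$, so $E^2$ and $E^3$ have zero row sums. Therefore
\begin{equation}\label{eq:edges}
E=\sum_{\min\{a,b\}\le H}\Big(E^1_{ab}\rho_a\rho_b+E^2_{ab}\rho_a(\theta_b-\theta_a)-\tfrac12E^3_{ab}(\theta_b-\theta_a)^2\Big).
\end{equation}
Moreover,
\[
\ell_{\nu_a^*\nu_b}(\bm{v})=\overline{\nu_a\bm{u}}\;(\nu_b\bm{u})\,\big(\rho_a+\rho_b+\imath(\theta_b-\theta_a)\big).
\]
Thus the $(a,b)$ term of \eqref{eq:edges} is a quadratic form in the packet $\{\nu_a^*\nu_a,\nu_b^*\nu_b,\nu_a^*\nu_b\}$. Over all possible choices of the $\nu_a$ there are $O(Hs)$ such packets, and we include them all.

Finally, the choices of nodes and of the $\nu_a$ remain valid near $\bm{u}$. With these choices fixed, every coefficient above is continuous in $\bm{u}$.
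\end{proof}

\subsection{Concentration Inequalities}\label{sec4.2}
Let $\bm{\Gamma}$ be a $d_1\times d_2$ matrix of independent standard real or complex Gaussians. With probability at least $1-2e^{-t^2}$,
\begin{equation}\label{eq:gauss}
\sup_{\|\bm{h}\|=1}\Big|\|\bm{\Gamma}\bm{h}\|-\sqrt{d_1}\Big|\le C\big(\sqrt{d_2}+t\big).
\end{equation}
See \cite[Theorem 4.6.1]{Ve}; the proof is the same in the complex case.

\begin{lemma}\label{lem:blocks}
Let $s\ge s_0$ and $K\ge2$ be integers, where $s_0$ is a large absolute constant. Put $R=Ks$, $L=Kn$ and $\eta=\sqrt{\log R/R}$. There are $\bm{F}_1,\ldots,\bm{F}_L\in\C^{s\times n}$ with $\sum_j\bm{F}_j^*\bm{F}_j=\bm{I}$ such that:
\begin{enumerate}
\item[(a)] any $n$ of their $Ls$ rows are linearly independent;
\item[(b)] $\big\|\sum_{j\in S}\bm{F}_j^*\bm{F}_j\big\|\le C(|S|/L+\eta^2)$ whenever $|S|\le n$;
\item[(c)] for all unit vectors $\bm{z},\bm{h}$ with $\bm{z}^*\bm{h}=0$, and with $\bm{u}_j=\bm{F}_j\bm{z}$,
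\[
\bigg|\Big(\sum_j(\re\hat{\bm{u}}_j^*\bm{F}_j\bm{h})^2\Big)^{1/2}-\frac1{\sqrt{2s}}\bigg|\le C\eta.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bm{G}_1,\ldots,\bm{G}_L$ be independent standard complex Gaussian $s\times n$ matrices. Let $\bm{G}$ be their stack, which has $N=Rn$ rows, and let $\bm{G}_S$ be the stack of those with $j\in S$. For $\bm{x}\in\C^n$ define the real-linear map
\[
\Gamma_{\bm{x}}\bm{h}=\big(\re\,(\widehat{\bm{G}_j\bm{x}})^*\bm{G}_j\bm{h}\big)_{j\le L}.
\]
Fix an $R^{-3}$-net $\mathcal{E}$ of the unit sphere with $|\mathcal{E}|\le(3R^3)^{2n}\le R^{8n}$. We claim that with positive probability all of the following hold:
\begin{enumerate}
\item[(i)] the singular values of $\bm{G}/\sqrt N$ lie in $[1-C\eta,1+C\eta]$;
\item[(ii)] $\|\bm{G}_S\|\le\sqrt{|S|s}+C\eta\sqrt N$ for all $|S|\le n$;
\item[(iii)] $\big|\|\Gamma_{\bm{x}}\bm{h}\|-\sqrt{L/2}\big|\le C\eta\sqrt N$ for all $\bm{x}\in\mathcal{E}$ and unit $\bm{h}\perp\bm{x}$;
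\item[(iv)] for each $\bm{x}\in\mathcal{E}$, at most $5n/s$ indices $j$ satisfy $\|\bm{G}_j\bm{x}\|<1/R$.
\end{enumerate}
For (i)--(iii), use \eqref{eq:gauss} with $t^2=9n\log R=9\eta^2N$ and a union bound. In (ii) there are at most $(eK)^n\le R^n$ sets. In (iii), given $\bm{G}\bm{x}$, the restriction of $\sqrt2\,\Gamma_{\bm{x}}$ to $\bm{x}^{\perp}$ is a standard real Gaussian $L\times(2n-2)$ matrix. For (iv), each index has probability at most $R^{-2s}$. With $k=\lfloor5n/s\rfloor+1$, the failure probability for one $\bm{x}$ is at most
\[
(eL/k)^kR^{-2sk}\le R^{-(2s-1)k}\le R^{-9n}.
\]
The total failure probability is at most $7R^{-n}<1$. Almost surely, any $n$ rows of $\bm{G}$ are also independent.

Fix such a $\bm{G}$. Put $\bm{\Sigma}=\bm{G}^*\bm{G}/N$ and $\bm{F}_j=\bm{G}_j\bm{\Sigma}^{-1/2}/\sqrt N$. Then $\sum_j\bm{F}_j^*\bm{F}_j=\bm{I}$ and (a) holds. Since $s_0$ is large, (i) gives $\|\bm{\Sigma}^{-1/2}-\bm{I}\|\le C\eta\le1/2$ and $\|\bm{G}\|\le2\sqrt N$. Now (b) follows from (ii).

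For (c), let $\bm{z}'$ be the unit vector along $\bm{\Sigma}^{-1/2}\bm{z}$, and take $\bm{x}\in\mathcal{E}$ within $R^{-3}$ of $\bm{z}'$. Then $\|\bm{x}-\bm{z}\|\le C\eta$, so there is a unit $\bm{h}'\perp\bm{x}$ with $\|\bm{\Sigma}^{-1/2}\bm{h}-\bm{h}'\|\le C\eta$. The square root in (c) equals $\|\Gamma_{\bm{z}'}\bm{\Sigma}^{-1/2}\bm{h}\|/\sqrt N$. Because $\|\Gamma_{\bm{z}'}\|\le\|\bm{G}\|$, it is within $C\eta$ of $\|\Gamma_{\bm{z}'}\bm{h}'\|/\sqrt N$.

Let $S$ be the set of $j$ with $\|\bm{G}_j\bm{x}\|<1/R$ or $\|\bm{G}_j(\bm{z}'-\bm{x})\|>R^{-2}$. At most $4N/R^2=4n/R$ indices are of the second kind, so $|S|\le9n/s\le n$. For $j\notin S$, the unit vectors along $\bm{G}_j\bm{z}'$ and $\bm{G}_j\bm{x}$ differ by at most $2/R$. By (ii),
\[
\|(\Gamma_{\bm{z}'}-\Gamma_{\bm{x}})\bm{h}'\|\le2\|\bm{G}_S\|+\frac2R\|\bm{G}\|\le C\eta\sqrt N.
\]
Together with (iii) and $L/N=1/s$, this proves (c).
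\end{proof}

\section{Proofs of the Main Results}\label{sec5}
\subsection{Key Ingredient}
The following proposition lifts an exact identity in dimension $s$ to a near-isometry in dimension $n$.

\begin{pro}[Lifting]\label{pro:lift}
Use the notation of Lemma~\ref{lem:blocks}, and let $1\le H\le s$. Let $\bm{D}_1,\ldots,\bm{D}_q\in\mathbb{H}^{s\times s}$ have measurement operator $\mathcal{D}$. Suppose that near every $\bm{u}$ with $(u_1,\ldots,u_H)\ne\bm{0}$ there is a continuous weight $\bm{\Lambda}(\bm{u})$ with
\[
\phi_{\bm{u}}(\bm{v})=\mathcal{D}(\bm{u}\bm{v}^*+\bm{v}\bm{u}^*)^{\top}\bm{\Lambda}(\bm{u})\,\mathcal{D}(\bm{u}\bm{v}^*+\bm{v}\bm{u}^*)\qquad\text{for all }\bm{v}.
\]
Then the $Kqn$ matrices $\bm{F}_j^*\bm{D}_l\bm{F}_j$, grouped by $j$, have a continuous grouped weight function with
\begin{equation}\label{eq:lift}
\delta(\bm{Z},\Om(\bm{Z}))\le C\Big(\frac{\log(Ks)}{s\sqrt K}+\frac1{KH}\Big)\qquad\text{for all }\bm{Z}\in\mathcal{M}_1.
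\end{equation}
If the $\bm{\Lambda}(\bm{u})$ are diagonal, or positive semidefinite, then so are the $\Om(\bm{Z})$.
\end{pro}
\begin{proof}
Fix a unit $\bm{z}$, put $\bm{u}_j=\bm{F}_j\bm{z}$, and let $\bm{h}=a\bm{z}+\bm{h}_0$ with $a\in\R$ and $\bm{z}^*\bm{h}_0=0$. Put $\chi(\bm{h}_0)=\sum_j(\re\hat{\bm{u}}_j^*\bm{F}_j\bm{h}_0)^2$. Since $\sum_j\bm{F}_j^*\bm{F}_j=\bm{I}$,
\begin{align*}
\sum_j\big(\|\bm{F}_j\bm{h}\|^2-|\hat{\bm{u}}_j^*\bm{F}_j\bm{h}|^2\big)&=\|\bm{h}_0\|^2-\chi(\bm{h}_0)-\chi(\imath\bm{h}_0),\\
\sum_j(\re\hat{\bm{u}}_j^*\bm{F}_j\bm{h})^2&=a^2+2a\re\bm{z}^*\bm{h}_0+\chi(\bm{h}_0)=a^2+\chi(\bm{h}_0).
\end{align*}
By Lemma~\ref{lem:blocks}(c), both $\chi(\bm{h}_0)$ and $\chi(\imath\bm{h}_0)$ are within $C(\eta/\sqrt s+\eta^2)\|\bm{h}_0\|^2$ of $\|\bm{h}_0\|^2/(2s)$. The constant in \eqref{eq:phi} satisfies $c_s(1-1/s)+4/s=2$. Therefore
\begin{equation}\label{eq:sum}
\Big|\sum_j\phi_{\bm{u}_j}(\bm{F}_j\bm{h})-\|\bm{W}_{\bm{h}}\|_{\oo}^2\Big|\le C\Big(\frac{\eta}{\sqrt s}+\eta^2\Big)\|\bm{W}_{\bm{h}}\|_{\oo}^2.
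\end{equation}

Let $S$ be the set of $j$ for which the first $H$ entries of $\bm{u}_j$ vanish. By Lemma~\ref{lem:blocks}(a), $|S|<n/H$. By (b) and $\|\bm{h}\|^2\le\|\bm{W}_{\bm{h}}\|_{\oo}^2$,
\begin{equation}\label{eq:erase}
0\le\sum_{j\in S}\phi_{\bm{u}_j}(\bm{F}_j\bm{h})\le C\Big(\frac1{KH}+\eta^2\Big)\|\bm{W}_{\bm{h}}\|_{\oo}^2.
\end{equation}
Give group $j$ the weight $\bm{\Lambda}(\bm{u}_j)$ if $j\notin S$, and the weight zero otherwise. Since
\[
\langle\bm{F}_j^*\bm{D}_l\bm{F}_j,\bm{W}_{\bm{h}}\rangle=\langle\bm{D}_l,\bm{u}_j(\bm{F}_j\bm{h})^*+(\bm{F}_j\bm{h})\bm{u}_j^*\rangle,
\]
the resulting quadratic form is $\sum_{j\notin S}\phi_{\bm{u}_j}(\bm{F}_j\bm{h})$. Now \eqref{eq:sum} and \eqref{eq:erase} give \eqref{eq:lift} at $\bm{z}$.

If we keep the same $S$, both estimates remain valid for unit vectors near $\bm{z}$, and the weights vary continuously. The distortion depends only on the line $\C\bm{z}$ and is convex in the weight. A partition of unity on the projective space therefore gives a continuous weight function satisfying \eqref{eq:lift} everywhere. Convex combinations preserve grouped, diagonal and positive semidefinite weights.
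\end{proof}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:group}}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Proposition~\ref{pro:lift} to the matrices of Lemma~\ref{lem:exact}, with
\[
H=\lceil s^{0.899}\rceil,\qquad K=\lceil s^{0.202}\rceil.
\]
The weights are diagonal, each measurement has rank at most $s$, and
\[
m=Kqn\le Cns^{2.101},\qquad\delta(\bm{Z},\Om(\bm{Z}))\le Cs^{-1.101}\log s\le Cs^{-1.1}.
\]
Take $s=\lceil C_1\epsilon^{-1/1.1}\rceil$ with a large absolute constant $C_1$. Then the distortion is at most $\epsilon$. Since $2.101/1.1=1.91$, we get $m\le Cn\epsilon^{-1.91}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:group}]
Put $s=H=\lfloor g/4\rfloor$ and $K=\lfloor m/(4sn)\rfloor\ge2$. By \cite{BCE}, for $4s$ generic vectors $\bm{a}_l\in\C^s$, the numbers $|\bm{a}_l^*\bm{x}|^2$ determine $\bm{x}\bm{x}^*$ for every $\bm{x}\in\C^s$. Let $\bm{D}_l=\bm{a}_l\bm{a}_l^*$. Since
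\[
2(\bm{u}\bm{v}^*+\bm{v}\bm{u}^*)=(\bm{u}+\bm{v})(\bm{u}+\bm{v})^*-(\bm{u}-\bm{v})(\bm{u}-\bm{v})^*,
\]
the operator $\mathcal{D}$ is injective on every tangent space. For $\bm{u}\ne\bm{0}$, regard $\phi_{\bm{u}}$ as a form on $\mathbb{T}_{\bm{u}\bm{u}^*}$ and compose it with the pseudoinverse of the restriction of $\mathcal{D}$. This gives a continuous positive semidefinite $\bm{\Lambda}(\bm{u})$.

The matrices $\bm{F}_j^*\bm{D}_l\bm{F}_j$ are magnitude measurements. There are $4sKn\le m$ of them, in groups of size $4s\le g$. Since $Ks$ is of order $m/n$ and $s\sqrt K$ is of order $\sqrt{mg/n}$, the bound \eqref{eq:lift} is the claimed one.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:lower} and \ref{thm:fixed}}
Both proofs start from the same computation. Suppose $\delta(\bm{z}\bm{z}^*,\Om)\le\epsilon$ with $\|\bm{z}\|=1$, and put
\[
\bm{M}_1=\sum_{k,l}\Omega_{kl}(\bm{A}_k\bm{z})(\bm{A}_l\bm{z})^*,\qquad\bm{M}_2=\sum_{k,l}\Omega_{kl}(\bm{A}_k\bm{z})(\bm{A}_l\bm{z})^{\top}.
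\]
By \eqref{eq:metric}, the error $e(\bm{h})=\mathcal{A}(\bm{W}_{\bm{h}})^{\top}\Om\mathcal{A}(\bm{W}_{\bm{h}})-\|\bm{W}_{\bm{h}}\|_{\oo}^2$ equals
\[
2\bm{h}^*(\bm{M}_1-\bm{I}-\bm{z}\bm{z}^*)\bm{h}+2\re\,\bm{h}^*(\bm{M}_2-2\bm{z}\bm{z}^{\top})\overline{\bm{h}}.
\]
Replacing $\bm{h}$ by $\imath\bm{h}$ changes the sign of the second term only, and
\[
|e(\bm{h})|+|e(\imath\bm{h})|\le4\epsilon\,\bm{h}^*(\bm{I}+\bm{z}\bm{z}^*)\bm{h}.
\]
By the Takagi factorization, a complex symmetric $\bm{M}$ has $\|\bm{M}\|=\max_{\|\bm{h}\|=1}\re\,\bm{h}^*\bm{M}\overline{\bm{h}}$. Adding and subtracting the two errors therefore gives
\begin{equation}\label{eq:parts}
\pm(\bm{M}_1-\bm{I}-\bm{z}\bm{z}^*)\preceq\epsilon(\bm{I}+\bm{z}\bm{z}^*),\qquad\big\|\tfrac12\bm{M}_2-\bm{z}\bm{z}^{\top}\big\|\le\epsilon.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\mathcal{S}$ be the complex span of the matrices $\bm{a}\bm{a}^{\top}$, where $\bm{a}$ lies in the sum of the ranges of a single group. This space does not depend on $\bm{z}$, has dimension at most $d$, and contains $\bm{M}_2$ for every grouped weight. Let $\mathcal{P}$ be the orthogonal projection onto $\mathcal{S}$, and put $\tau=\|\mathcal{P}(\bm{z}\bm{z}^{\top})\|_F^2$.

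For uniform $\bm{z}$, the second moment of $\bm{z}\bm{z}^{\top}$ is $2/(n(n+1))$ times the identity on complex symmetric matrices. So $\mathbb{E}\tau\le2d/n^2$. With probability at least $1/2$ we have $\tau\le4d/n^2\le1/2$.

For such $\bm{z}$, let $\bm{Y}=\bm{z}\bm{z}^{\top}-\mathcal{P}(\bm{z}\bm{z}^{\top})$. It is orthogonal to $\mathcal{S}$, and $\|\bm{Y}\|_*\le1+\sqrt{n\tau}\le3\sqrt{d/n}$. By \eqref{eq:parts},
\[
\frac12\le1-\tau=\tr\Big(\bm{Y}^*\big(\bm{z}\bm{z}^{\top}-\tfrac12\bm{M}_2\big)\Big)\le3\epsilon\sqrt{d/n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
After an orthogonal change of the measurements, we may assume $\Om=\operatorname{diag}(\omega_k)$. Put $\Phi(\bm{Y})=\sum_k\omega_k\bm{A}_k\bm{Y}\bm{A}_k$, so that $\bm{M}_1=\Phi(\bm{z}\bm{z}^*)$. Taking traces in \eqref{eq:parts} and averaging over $\bm{z}$ gives
\[
\sum_k\omega_k\|\bm{A}_k\|_F^2\ge(1-\epsilon)n(n+1).
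\]
The left side is the trace of $\mathcal{A}^*\Om\mathcal{A}$, which has rank at most $m$. This operator and $\Phi$ have the same squared Hilbert--Schmidt norm, namely $\sum_{k,l}\omega_k\omega_l\langle\bm{A}_k,\bm{A}_l\rangle^2$. Hence
\[
\|\Phi\|_{\rm HS}\ge\frac{(1-\epsilon)n(n+1)}{\sqrt m}.
\]
On the other hand, let $\Psi(\bm{Y})=\Phi(\bm{Y})-\tr(\bm{Y})\bm{I}-\bm{Y}$. By \eqref{eq:parts}, $\|\Psi(\bm{z}\bm{z}^*)\|\le2\epsilon$, so
\[
4\epsilon^2n\ge\mathbb{E}\|\Psi(\bm{z}\bm{z}^*)\|_F^2=\frac{\|\Psi\|_{\rm HS}^2+\|\Psi(\bm{I})\|_F^2}{n(n+1)}.
\]
Since $\|\Phi-\Psi\|_{\rm HS}\le2n$, we get $\|\Phi\|_{\rm HS}\le2n+2\epsilon n\sqrt{n+1}$. Comparing the two bounds and using $\epsilon\le1/2$,
\[
\sqrt m\ge\frac{n+1}{4(1+\epsilon\sqrt{n+1})}\ge\frac18\min\Big\{n,\frac{\sqrt n}{\epsilon}\Big\}.\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec6}
For magnitude measurements with one weight each, the count $n/\epsilon^2$ behind weighted Riemannian gradient descent is optimal up to logarithms, as long as it is below order $n^2$. It is not a limit for reweighted linear measurements in general. Signed weights on measurements of growing rank reduce it to $O(n/\epsilon^{1.91})$. Positive semidefinite weights on small groups of magnitude measurements reduce it to $O(n\epsilon^{-1}\log(1/\epsilon))$.

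Several questions remain. First, we do not know whether the exponent $2$ can be beaten with nonnegative diagonal weights. Second, the best exponent for signed weights is open, and $1.91$ is not claimed to be optimal. Stronger versions of (F1) or (F2), such as the recent rectangular bounds in \cite{Uz}, can be substituted directly into Lemma~\ref{lem:products}. Finally, it would be useful to control the size of the weights, since this governs the region of contraction and the sensitivity to noise.

\end{document}
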